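# Recovering spatial heteroskedasticity from well-placed sites: dimension two is critical for Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the volatility of a volatility modulated moving average on $\mathbb R^d$ can be estimated from one realisation when the $n$ sampling sites may be chosen in advance. The kernel is a known Gaussian function and there is no measurement error. For the conditional variance on a fixed cube, with the volatility bounded above and below, the minimax mean squared error over all designs and estimators has order $n^{-1/2}$ if $d=1$ and $n^{-1}$ if $d\ge3$. In the plane the order $n^{-1}$ is unattainable: the error lies between $n^{-1}(\log n)^{1-o(1)}$ and a multiple of $n^{-1}(\log n)^4$. Corresponding rates hold for estimating a Hölder continuous volatility field. The designs giving the upper bounds fit inside any prescribed ball, whereas grids never improve on the order $n^{-1/2}$.

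***Keywords:*** infill asymptotics, minimax rates, moving averages, sampling design, stochastic volatility

## 1 Introduction

When the sites of a spatial survey can be chosen, the usual advice is to spread them evenly. This advice comes from interpolation, where no location should be far from a measurement. It is less clear what to do when the aim is to measure how the variability of a field changes from place to place.

Nguyen & Veraart (2017) describe such changes by the volatility modulated moving average (VMMA)
$$Y(x)=\int_{\mathbb R^d}g(x-\xi)\sigma(\xi)W(\mathrm d\xi),\tag{1}$$
where $W$ is Gaussian white noise and the volatility $\sigma$ is independent of $W$. Their main model has $d=2$ and a Gaussian kernel $g$. Their inference for the volatility rests on an estimate of the conditional variance
$$\sigma_I^2(x)=\int_{\mathbb R^d}g^2(x-\xi)\sigma^2(\xi)\,\mathrm d\xi .$$

The established volatility estimators for such fields exploit roughness. The limit theorems of Barndorff-Nielsen & Graversen (2011) and Pakkanen (2014) need the squared increments of the kernel to concentrate on a null set, which fails for a Gaussian kernel. Averaging $Y^2$ over a bounded window is not consistent either (Section 5.1). For Gaussian kernels, published fixed-domain theory concerns constant volatility and a given design. Loh & Lam (2000) prove consistency on lattices, and Qaqish, Banerjee & Li (2026) find the minimax rates, which are logarithmic, when there is a nugget. The closest analytic result is the inequality of Erdélyi (2006) for sums of shifted Gaussians on the line. We will see that it limits the effective sample size of any $n$-point grid to $\sqrt n$.

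In this paper we optimise over the sites as well as the estimator, for a known Gaussian kernel and exact data. On the line, nothing can be gained. For $d\ge3$, suitable sites in an arbitrarily small ball have an effective sample size of order $n$, so the smoothing by $g$ costs only a constant factor. In the plane, we attain $n/(\log n)^4$ and prove that no design exceeds $n/(\log n)^{1-o(1)}$.

A rough count explains these three cases. The volatility is visible in the noise at high frequencies, and a frequency $w$ is read by continuing $Y$ analytically to the complex point $iw$. Continuation over a distance $r$ costs about $r^2$ sites. Reaching all frequencies up to $\Omega$ through a hierarchy of cells therefore costs about $\sum_r(\Omega/r)^dr^2$, summed over dyadic $r\le\Omega$. The largest scale dominates if $d=1$, the smallest dominates if $d\ge3$, and all scales contribute if $d=2$.

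Several of our tools are borrowed. Lacunary power series with space-filling boundary values go back to Salem & Zygmund (1945), and we study random ones by the second moment method as in Kahane (1985). We measure their cost by the local Dirichlet integral of Richter & Sundberg (1991), and remove bias by a multilevel scheme in the spirit of Giles (2008). The planar lower bound uses the link between Bergman kernels and plurisubharmonic envelopes (Berman 2009, Ross & Witt Nyström 2017), together with small plurisubharmonic functions of large Hessian (Sibony 1987).

**Outline.** Section 2 states the main theorem. Section 3 bounds the information in an arbitrary design. Section 4 constructs the designs and Section 5 constructs the estimators. Section 6 lists the remaining questions. Longer proofs are in the Appendix.

## 2 Designs, risks and the minimax rates

After rescaling space and the data, any known isotropic Gaussian kernel becomes
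$$g(x)=\pi^{-d/4}e^{-|x|^2/2},$$
which we use throughout. Fix a cube $Q$ on which the volatility is wanted, and an open ball $\mathcal B$. By translation we may assume that $\mathcal B$ is centred at the origin.

Let $\mathcal V_0$ be the class of measurable functions $\sigma^2:\mathbb R^d\to[1/2,2]$. For $\beta>0$ and a fixed $M>1$, let $\mathcal V_\beta$ consist of the members of $\mathcal V_0$ whose Hölder norm of order $\beta$ is at most $M$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d,Q,\mathcal B,\beta$ and $M$.

**Definition 1 (Design and risks).** A design is a finite set $X\subset\mathbb R^d$, chosen before the data $\{Y(x):x\in X\}$ are seen. Its minimax risks are
$$R_0(X)=\inf_T\sup_{\sigma^2\in\mathcal V_0}\int_Q\mathbb E|T(x)-\sigma_I^2(x)|^2\mathrm dx,\qquad R_\beta(X)=\inf_T\sup_{\sigma^2\in\mathcal V_\beta}\int_Q\mathbb E|T(x)-\sigma^2(x)|^2\mathrm dx,$$
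where $T$ ranges over all estimators.

The rates are expressed through two effective sample sizes:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\underline m_n$ | $\sqrt n$ | $n/(\log n)^4$ | $n$ |
| $\overline m_n$ | $\sqrt n$ | $n(\log\log n)^5/\log n$ | $n$ |

**Theorem 1.** *Let $\beta>0$. The following hold for all sufficiently large $n$.*

*(i) Every design $X\subset\mathbb R^d$ with $n$ sites satisfies*
$$R_0(X)\ge c\,\overline m_n^{\,-1},\qquad R_\beta(X)\ge c\,\overline m_n^{\,-2\beta/(2\beta+d)}.$$

*(ii) There is a design $X\subset\mathcal B$ with $n$ sites, not depending on $\beta$, such that*
$$R_0(X)\le C\,\underline m_n^{-1},\qquad R_\beta(X)\le C\,\underline m_n^{-2\beta/(2\beta+d)}.$$

*(iii) If $X$ is a product $X_1\times\dots\times X_d$ of subsets of $\mathbb R$, then (i) holds with $\sqrt n$ in place of $\overline m_n$. If $X\subset\mathcal B$ and its sites are at least $an^{-1/d}$ apart, then (i) holds with $\sqrt n(\log n)^{d/2}$ in place of $\overline m_n$ and with $c$ depending on $a>0$.*

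*Remark 1.* The upper bound for $\sigma_I^2$ also holds for every jointly measurable random volatility that is independent of $W$ and has $\sup_\xi\mathbb E\sigma^4(\xi)<\infty$ (see Theorem 4). This includes the main model of Nguyen & Veraart (2017) when its outer kernel is known.

## 3 The information in a design

**Definition 2 (Local information).** Let $V_X$ be the span of $\{g(x-\cdot):x\in X\}$ in $L^2(\mathbb R^d)$, with real orthonormal basis $e_1,\dots,e_n$. We put
$$K_X(\xi)=\sum_je_j(\xi)^2=\sup\{|f(\xi)|^2:f\in V_X,\ \|f\|_2=1\},\qquad\mathcal I(X)=1+\int_QK_X(\xi)\,\mathrm d\xi .$$

**Lemma 1.** *Every design satisfies $R_0(X)\ge c\,\mathcal I(X)^{-1}$ and $R_\beta(X)\ge c\,\mathcal I(X)^{-2\beta/(2\beta+d)}$.*

*Proof.* If $\sigma^2=v\in\mathcal V_0$, the data are equivalent to a centred Gaussian vector with covariance $\Sigma_v=(\int e_ie_jv)_{ij}$. Its spectrum lies in $[1/2,2]$. By Bessel's inequality, the Kullback–Leibler divergence between the laws under $v$ and $v'$ is therefore at most
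$$C\|\Sigma_v-\Sigma_{v'}\|_F^2\le C\int(v-v')^2K_X.\tag{2}$$

For $R_0$, compare $v=1$ with $v'=1+c\,\mathcal I^{-1/2}\mathbf 1_Q$. The divergence is bounded, and the two conditional variances differ by at least $c\,\mathcal I^{-1/2}$ on $Q$. The two-point bound applies (Tsybakov 2009, Theorem 2.2).

For $R_\beta$, divide $Q$ into equal cubes of side $h\asymp\mathcal I^{-1/(2\beta+d)}$. At least half of them carry $K_X$-mass at most $C\mathcal Ih^d$. On each of these, either add or omit a rescaled smooth bump of height $ch^\beta$ on top of $v=1$. All the resulting functions lie in $\mathcal V_\beta$. By (2), changing one bump gives a divergence of at most $Ch^{2\beta+d}\mathcal I\le C$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) yields $R_\beta\ge ch^{2\beta}$. ∎

Parts (i) and (iii) of Theorem 1 follow from Lemma 1 and the next result.

**Theorem 2.** *Let $X\subset\mathbb R^d$ have $n$ sites, with $n$ sufficiently large.*

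*(a) Always, $\mathcal I(X)\le n+1$.*

*(b) If $X$ is a product, and in particular if $d=1$, then $\mathcal I(X)\le C\sqrt n$.*

*(c) If $X\subset\mathcal B$ and its sites are at least $an^{-1/d}$ apart, then $\mathcal I(X)\le C_a\sqrt n(\log n)^{d/2}$.*

*(d) If $d=2$, then $\mathcal I(X)\le Cn(\log\log n)^5/\log n$.*

*Proof.* Part (a) holds because $\int K_X=n$.

Erdélyi (2006) shows that every real linear combination $f$ of $n$ real translates of a fixed Gaussian on $\mathbb R$ satisfies $\|f'\|_2\le C\sqrt n\|f\|_2$. Since $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$, we get $K_X\le C\sqrt n$ when $d=1$. For a product design, $K_X$ is the product of the one-dimensional functions, which proves (b).

Parts (c) and (d) are proved in the Appendix. ∎

## 4 Construction of the designs

### 4.1 Resolving a frequency

Since $g(x-\xi)$ is a multiple of $g(\xi)e^{x\cdot\xi}$, the data determine $\int gf\sigma\,\mathrm dW$ for every complex linear combination $f$ of the functions $e^{x\cdot\xi}$, $x\in X$. We want such combinations to imitate the waves $e^{iw\cdot\xi}$.

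We measure the error by the following norms. For $f=\sum_\alpha f_\alpha\xi^\alpha$, let
$$[f]_b=\sum_\alpha|f_\alpha|\,b^{|\alpha|}\sqrt{\alpha!}.$$
From $(\alpha+\alpha')!\le2^{|\alpha+\alpha'|}\alpha!\,\alpha'!$ and $\|g\xi^\alpha\|_2^2\le\alpha!$ we obtain
$$[ff_1]_8\le[f]_{16}[f_1]_{16},\qquad\|gf\|_{H^{d+1}}\le C[f]_2.\tag{3}$$
Here $H^{d+1}$ is the Sobolev space. In the second bound, differentiating $g\xi^\alpha$ costs a factor polynomial in $|\alpha|$, which is absorbed by $2^{|\alpha|}$.

**Definition 3 (Resolved frequency).** Let $\ell\ge1$ be an integer. A design $X$ *$\ell$-resolves* $w\in\mathbb R^d$ if, for each $|\alpha|\le\ell$, there is a function $e_{w,\alpha}$ with
$$e^{iw\cdot\xi}(\xi^\alpha+e_{w,\alpha}(\xi))\in\operatorname{span}\{e^{x\cdot\xi}:x\in X\},\qquad[e_{w,\alpha}]_{16}\le100^{-\ell}\sqrt{\alpha!}.$$

Let $\mathcal N(\Omega)$ equal $\Omega^2$ if $d=1$, $\Omega^2(\log\Omega)^4$ if $d=2$, and $\Omega^d$ if $d\ge3$.

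**Theorem 3.** *For every $\Omega\ge2$ and $\ell\ge1$, some design $X\subset\mathcal B$ with at most $C\ell^{d+1}\mathcal N(\Omega)$ sites $\ell$-resolves all but at most $\Omega^d/4$ points of $\mathbb Z^d\cap[-2\Omega,2\Omega]^d$.*

We first turn Definition 3 into a statement about zeros of entire functions.

**Lemma 2.** *Suppose that every entire function $F$ on $\mathbb C^d$ which vanishes on $X$ and satisfies*
$$|F(z)|\le2^{d/2}e^{256|z-iw|^2}\tag{4}$$
*is bounded by $100^{-\ell}$ on the polydisc with centre $iw$ and radius $\sqrt\ell$. Then $X$ $\ell$-resolves $w$.*

*Proof.* Let $\mathcal L$ be a functional of norm at most one for $[\cdot]_{16}$ which annihilates $e^{(x-iw)\cdot\xi}$ for all $x\in X$. The function $F(z)=\mathcal L(e^{(z-iw)\cdot\xi})$ is entire and vanishes on $X$. It satisfies (4), because $\sum_ka^k/\sqrt{k!}\le\sqrt2e^{a^2}$. For $|\alpha|\le\ell$, Cauchy's estimate gives
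$$|\mathcal L(\xi^\alpha)|=|\partial^\alpha F(iw)|\le\alpha!\,\ell^{-|\alpha|/2}100^{-\ell}\le100^{-\ell}\sqrt{\alpha!}.$$
By the Hahn–Banach theorem, this bounds the distance from $\xi^\alpha$ to the finite-dimensional span of the functions $e^{(x-iw)\cdot\xi}$. ∎

### 4.2 Sampling along analytic arcs

For $d\ge2$, our sites lie on short real arcs whose complex continuations pass close to many of the points $iw$. For a function $f$ on the unit circle, write
$$D_s(f)=\int_0^\pi\frac{|f(e^{2iu})-f(e^{2is})|^2}{\sin^2(u-s)}\,\mathrm du .$$

**Definition 4 (Admissible disc).** An admissible disc is a continuous map $\gamma:\{|t|\le1\}\to\mathbb C^d$, holomorphic for $|t|<1$, with $\gamma(0)=0$ and $\gamma(t)\in\mathbb R^d$ for real $t$. It *reaches* $w\in\mathbb R^d$ *at cost* $\Lambda$ if, for some $s$,
$$|\gamma(e^{2is})-iw|\le1\quad\text{and}\quad D_s(\gamma)\le\Lambda.$$

**Lemma 3.** *Let $\gamma$ be admissible, $\Lambda\ge2$ and $\ell\ge1$. There is a design in $\mathcal B$ with at most $C\ell^{d+1}\Lambda$ sites which $\ell$-resolves every $w$ that $\gamma$ reaches at cost $\Lambda$.*

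**Lemma 4.** *Let $d\ge2$ and $\Omega\ge2$. There are $N$ admissible discs and a number $\Lambda\ge2$, with $N\Lambda\le C\mathcal N(\Omega)$, such that all but at most $\Omega^d/4$ points of $\mathbb Z^d\cap[-2\Omega,2\Omega]^d$ are reached by one of the discs at cost $\Lambda$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 3.* If $d\ge2$, apply Lemma 3 to each disc of Lemma 4 and take the union of the designs.

If $d=1$, take any $q$ sites $x_j$ in $\mathcal B\cap[-1,1]$ and put $R=2\Omega+\sqrt\ell$. Let $F$ vanish at the sites and satisfy (4) with $|w|\le2\Omega$. The maximum principle for $F(z)/\prod_j(z-x_j)$ on $|z|\le5R$ gives $|F(z)|\le2^{-q}e^{CR^2}$ for $|z|\le R$. Hence Lemma 2 applies with $q=\lceil C\ell\Omega^2\rceil$. ∎

## 5 Inference

### 5.1 A note on moving windows

For the Gaussian kernel,
$$\operatorname{Cov}\big(Y^2(x),Y^2(x')\mid\sigma\big)=2e^{-|x-x'|^2/2}\,\sigma_I^4\big((x+x')/2\big).$$
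Suppose that $\sigma$ is stationary. Any average of $Y^2$ over a window of diameter $a$ then has mean squared error at least $2e^{-a^2/2}\mathbb E\sigma_I^4$ as an estimator of $\sigma_I^2(x)$, however many sites the window contains. In particular, the first condition in Theorem 4 of Nguyen & Veraart (2017) fails for this kernel on bounded windows, contrary to their Example 11 (we use the arXiv numbering).

We average over frequencies instead. The variables $|\int ge^{iw\cdot\xi}\sigma\,\mathrm dW|^2$ all have conditional mean $\sigma_I^2(0)$, and most pairs of them are nearly uncorrelated given $\sigma$. Theorem 3 with $\ell=1$ reproduces these variables only to a fixed precision, which leaves a bias of constant order. Taking $\ell\asymp\log n$ removes the bias but costs logarithmic factors. We therefore estimate the bias from a second, more precise design with fewer frequencies, and repeat.

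### 5.2 A multilevel estimator

Let $\Omega$ be large, $L=\lceil d\log\Omega\rceil$ and $\Omega_\ell=\Omega/\ell^3$. Let $X$ be the union of the designs of Theorem 3 for the pairs $(\Omega_\ell,\ell)$, $1\le\ell\le L$. Then
$$|X|\le C\mathcal N(\Omega)\sum_{\ell\ge1}\ell^{\,d+1-3\max(d,2)}\le C\mathcal N(\Omega).\tag{5}$$

Fix $k\in\mathbb Z^d$ with $|k|_\infty\le\Omega_L$. We estimate the functionals
$$\Theta_k(f)=\int f(\xi)e^{ik\cdot\xi}g^2(\xi)\sigma^2(\xi)\,\mathrm d\xi .$$
Let $P_\ell$ be the set of $w\in\mathbb Z^d\cap[-\Omega_\ell,\Omega_\ell]^d$ for which both $w$ and $w+k$ are $\ell$-resolved. By Theorem 3, $|P_\ell|\ge\Omega_\ell^d/2$.

At level $\ell$, write $\phi_{w,\alpha}=ge^{iw\cdot\xi}(\xi^\alpha+e_{w,\alpha})$. The variable $Z_{w,\alpha}=\int\phi_{w,\alpha}\sigma\,\mathrm dW$ is a known linear combination of the data. Define
$$S_{\ell,\alpha}=\frac1{|P_\ell|}\sum_{w\in P_\ell}Z_{w+k,\alpha}\overline{Z_{w,0}},\qquad|\alpha|\le\ell .$$
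Its conditional mean given $\sigma$ is $\Theta_k(\xi^\alpha+\varepsilon_{\ell,\alpha})$, where the known function $\varepsilon_{\ell,\alpha}$ is the average over $P_\ell$ of
$$e_{w+k,\alpha}(1+\bar e_{w,0})+\xi^\alpha\bar e_{w,0}.$$
Here the bar conjugates the Taylor coefficients. By (3),
$$[\varepsilon_{\ell,\alpha}]_8\le(2+16^\ell)100^{-\ell}\sqrt{\alpha!}\le4^{-\ell}\sqrt{\alpha!}.\tag{6}$$

Starting from $f^{(1)}=f$, we set
$$f^{(\ell+1)}=\sum_{|\alpha|>\ell}f^{(\ell)}_\alpha\xi^\alpha-\sum_{|\alpha|\le\ell}f^{(\ell)}_\alpha\varepsilon_{\ell,\alpha},\qquad\widehat\Theta_k(f)=\sum_{\ell=1}^L\sum_{|\alpha|\le\ell}f^{(\ell)}_\alpha S_{\ell,\alpha}.$$
The estimator is linear in $f$ and quadratic in the data.

### 5.3 Theoretical properties of the estimator

**Theorem 4.** *Let $\sigma$ be jointly measurable and independent of $W$, with $M_4=\sup_\xi\mathbb E\sigma^4(\xi)<\infty$. If $|k|_\infty\le\Omega_L$ and $[f]_8<\infty$, then*
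$$\mathbb E|\widehat\Theta_k(f)-\Theta_k(f)|^2\le CM_4[f]_8^2\,\Omega^{-d}.$$

*Proof.* By (6), we have $[f^{(\ell+1)}]_8\le[f^{(\ell)}]_8$ and $[f^{(\ell+1)}]_2\le4^{-\ell}[f^{(\ell)}]_8$. Therefore
$$[f^{(\ell)}]_2\le4^{1-\ell}[f]_8.\tag{7}$$

The $\ell$th term of the estimator has conditional mean $\Theta_k(f^{(\ell)}-f^{(\ell+1)})$. These means telescope, so the conditional bias is $-\Theta_k(f^{(L+1)})$. By (3) and (7), its second moment is at most
$$M_4\|g^2f^{(L+1)}\|_1^2\le CM_416^{-L}[f]_8^2\le CM_4[f]_8^2\,\Omega^{-d}.$$

Given $\sigma$, the centred version of $S_{\ell,\alpha}$ is a double Wiener integral. Hence
$$\mathbb E\big|S_{\ell,\alpha}-\mathbb E[S_{\ell,\alpha}\mid\sigma]\big|^2\le\frac{2M_4}{|P_\ell|^2}\sum_{w,w'\in P_\ell}|\langle\phi_{w+k,\alpha},\phi_{w'+k,\alpha}\rangle|\,|\langle\phi_{w,0},\phi_{w',0}\rangle| .$$
By (3), the first inner product is at most $C4^{|\alpha|}\alpha!$. The second is the Fourier transform, at $w'-w$, of a product of two functions that are bounded in $H^{d+1}$. It is thus at most $C(1+|w-w'|)^{-d-1}$. The right-hand side is therefore at most $CM_44^{|\alpha|}\alpha!\,\Omega_\ell^{-d}$.

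By Minkowski's inequality and (7), the conditionally centred estimator has $L^2$ norm at most
$$CM_4^{1/2}\sum_\ell[f^{(\ell)}]_2\,\Omega_\ell^{-d/2}\le CM_4^{1/2}[f]_8\,\Omega^{-d/2}\sum_\ell4^{-\ell}\ell^{3d/2},$$
and the last series converges. ∎

*Proof of Theorem 1(ii).* By (5), we can choose $\Omega^d\asymp\underline m_n$ so that $|X|\le n$. Any remaining sites are added arbitrarily.

We have $\sigma_I^2(x)=\Theta_0(f)$ with $f(\xi)=e^{2x\cdot\xi-|x|^2}$, and $[f]_8\le C$ for $x\in Q$. Theorem 4 gives the bound for $R_0$.

For $R_\beta$, put $v=g^2\sigma^2$ and $h=\underline m_n^{-1/(2\beta+d)}$. For large $n$, we have $h^{-1}+1\le\Omega_L$. If $|\omega|\le1/h$, let $k$ be a nearest lattice point. Then $\int e^{i\omega\cdot\xi}v=\Theta_k(e^{i(\omega-k)\cdot\xi})$, which Theorem 4 estimates with mean squared error at most $C/\underline m_n$. Let $\tilde v$ be obtained by Fourier inversion of these estimates over $|\omega|\le1/h$.

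To bound the omitted frequencies, take a Schwartz function $\kappa$ whose Fourier transform is supported in the unit ball and equals one near the origin. With $\kappa_h=h^{-d}\kappa(\cdot/h)$, Taylor's formula gives $|\kappa_h*v-v|\le Ch^\beta(1+|\xi|)^{-d}$. Plancherel's theorem now yields
$$\mathbb E\|\tilde v-v\|_2^2\le C(h^{-d}\underline m_n^{-1}+h^{2\beta})\le C\underline m_n^{-2\beta/(2\beta+d)}.$$
Since $g$ is bounded below on $Q$, the estimator $\operatorname{Re}\tilde v/g^2$ has the required risk. ∎

## 6 Conclusion and further work

For a known Gaussian kernel and exact data, the choice of sites changes the polynomial rate of volatility estimation in every dimension $d\ge2$. We have found the exact order of the best risk for $d\ne2$. In the plane we have shown that a logarithmic loss is unavoidable, but its exponent, which lies between $1$ and $4$, remains undetermined.

These results describe the information contained in the data, and we make no claim that the estimators are numerically stable. The absence of measurement error is essential. With a fixed nugget and a bounded domain, even a constant variance can be estimated only at a logarithmic rate (Qaqish, Banerjee & Li 2026). Vanishing measurement error, unknown kernel parameters and sequentially chosen sites are natural next questions.

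## Appendix

### Proof of Theorem 2(c)

Put $N=n^{1/d}/a$, and let $f=\sum_jc_jg(x_j-\cdot)$ have norm one. With $c_j'=c_je^{-|x_j|^2/4}$ and $c_*=\max_j|c_j'|$, define
$$S(z)=\sum_jc_j'e^{x_j\cdot z}=e^{-z\cdot z}\int f(\xi)g(\xi)e^{2z\cdot\xi}\mathrm d\xi,\qquad S^*(R)=\sup_{|z|\le R}|S(z)| .$$
The two expressions for $S$ give $S^*(1)\le C$ and $S^*(R)\le nc_*e^{CR}$.

Take a Schwartz function $\varphi$ with $\varphi(0)=1$ and Fourier transform supported in the unit ball. Because the sites are separated, there is a constant $A\ge1$ such that $\sum_{i\ne j}|\varphi(AN(x_i-x_j))|\le1/2$ for all $j$. Choosing $j$ with $|c_j'|=c_*$ and using Fourier inversion, we find
$$c_*/2\le\Big|\sum_ic_i'\varphi(AN(x_i-x_j))\Big|\le CS^*(AN).$$

The function $\log S^*(R)$ is convex in $\log R$. Applying this at the radii $1$, $AN$ and $eAN$ gives $c_*\le e^{CN\log N}$. Hence $|\hat f(\omega)|\le e^{CN\log N-|\omega|^2/2}$.

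In the inversion formula for $f$, the frequencies beyond a large multiple of $\sqrt{N\log N}$ therefore contribute at most $C$. By the Cauchy–Schwarz inequality, the others contribute at most $C(N\log N)^{d/4}$. Thus $K_X\le C(N\log N)^{d/2}$. ∎

### Proof of Theorem 2(d)

We write psh for plurisubharmonic, and use the following facts in $\mathbb C^2$. In the first three, $u$ and $u'$ are locally bounded psh functions on an open set (Bedford & Taylor 1982, 1987). The last two are from Hörmander (1990, Section 4.4).

- **(F1)** The positive measure $(dd^cu)^2$ is defined. Its mass on a compact set is bounded in terms of the supremum of $|u|$ on a neighbourhood. For smooth compactly supported $\varphi$,
$$\int\varphi\,[(dd^cu')^2-(dd^cu)^2]=\int(u'-u)\,dd^c\varphi\wedge dd^c(u'+u).$$
- **(F2)** The measures $(dd^c\max(u,u'))^2$ and $(dd^cu)^2$ agree on $\{u>u'\}$.
- **(F3)** Given a relatively compact ball, there is a psh function $\hat u\ge u$ which equals $u$ outside the closed ball and satisfies $(dd^c\hat u)^2=0$ inside it.
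- **(F4)** If $\psi$ is psh in the unit ball, $\psi(0)=0$ and $\psi<1$, then $\int_{|z|<1/2}e^{-\psi}\le C$.
- **(F5)** If $\Psi-|z|^2/2$ is psh on $\mathbb C^2$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Psi}<\infty$, then $\bar\partial u=\alpha$ has a solution with $\int|u|^2e^{-\Psi}\le C\int|\alpha|^2e^{-\Psi}$.

The plan is to attach to $X$ a set $O\subset\mathbb C^2$ of volume at most $Cn$, to bound $\mathcal I(X)$ by the part of $O$ near the imaginary plane, and to show that this part is small.

**Step 1: Fock spaces.** Call the real points $a_j=x_j/\sqrt2$ the nodes. For $b>0$, let $\mathcal F_b$ be the space of entire functions with norm $\|f\|^2=(b/\pi)^2\int|f|^2e^{-b|z|^2}$. Its normalised reproducing kernels are $k_z(\zeta)=e^{b\zeta\cdot\bar z-b|z|^2/2}$.

Let $I_b$ be the subspace of functions vanishing at the nodes. Its orthogonal complement is spanned by the $n$ functions $k_{a_j}$. Put
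$$\mu_b(z)=\operatorname{dist}(k_z,I_b)^2=1-\sup\{|f(z)|^2e^{-b|z|^2}:f\in I_b,\ \|f\|=1\}.$$
Then $\int\mu_b=(\pi/b)^2n$, and $\mu_b<1$ away from the nodes. Also $\sqrt{\mu_b}$ is $\sqrt b$-Lipschitz, because $|\langle k_z,k_{z'}\rangle|=e^{-b|z-z'|^2/2}$.

The Bargmann transform is a unitary map from $L^2(\mathbb R^2)$ onto $\mathcal F_1$. It sends $g(\xi-x)e^{i\omega\cdot\xi}$ to a unimodular multiple of $k_{(x-i\omega)/\sqrt2}$ (Gröchenig 2001, Section 3.4, after rescaling). By Plancherel's theorem,
$$\int_QK_X\le C\int g^2K_X=C'\int_{\mathbb R^2}\mu_1(iy)\,\mathrm dy.\tag{8}$$

**Step 2: An envelope.** Let $\Phi$ be the supremum of all psh functions $u\le|z|^2$ on $\mathbb C^2$ that satisfy $u\le8\log|z-a_j|+O(1)$ near each node. By the maximum principle on complex lines through $a_j$, the $O(1)$ term can be chosen independently of $u$. The upper semicontinuous regularisation of $\Phi$ is therefore a competitor, and so equals $\Phi$. Put
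$$U=|z|^2-\Phi\ge0,\qquad O=\{U>1\}.$$
The set $O$ is open.

If $f\in I_{1/4}$ has norm one, then $8\log|f|$ is a competitor. Hence $U\le-4\log(1-\mu_{1/4})$, and $\Phi$ is locally bounded away from the nodes.

Call a unit lattice cube of $\mathbb R^4$ *marked* if it meets $\{U\ge1\}$. Each marked cube contains a point with $\mu_{1/4}\ge1-e^{-1/4}$. By Step 1, there are at most $Cn$ marked cubes.

**Step 3: The set $O$ controls the information.** We claim that
$$\mu_1(z_0)\le C\int_Oe^{-|z-z_0|^2/4}\,\mathrm dz\qquad\text{for all }z_0.\tag{9}$$
Let $Z=\{z:B(z,1/4)\subset O\}$. If $z\notin Z$, choose $z_1\in B(z,1/4)$ with $U(z_1)\le1$. We apply (F4) on $B(z_1,1)$ to the psh function $\frac12(|\zeta-z_1|^2-U(\zeta)+U(z_1))$ and obtain
$$\int_{B(z,1/4)}e^{U/2}\le C.\tag{10}$$
The function $e^{U/2}$ is not integrable near a node, so $Z$ contains the nodes.

Let $R=\operatorname{dist}(z_0,Z)$. The integral in (9) is at least $ce^{-(R+1)^2/4}$, so it suffices to prove $\mu_1(z_0)\le Ce^{-R^2/2}$. We may assume that $R\ge3$.

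Take a smooth cut-off $0\le\chi\le1$ with $|\nabla\chi|\le C$, equal to one on $B(z_0,R-2)$ and supported in $B(z_0,R-1)$. Apply (F5) with $\Psi=|z|^2-U/2$ and $\alpha=k_{z_0}\bar\partial\chi$. By (10), the solution satisfies
$$\int|u|^2e^{-\Psi}\le CR^4e^{-(R-2)^2}.$$
The entire function $f=\chi k_{z_0}-u$ lies in $L^2(e^{-\Psi})$, so it vanishes at every node. Since $\Psi\le|z|^2$, we get $\mu_1(z_0)\le\|k_{z_0}-f\|^2\le Ce^{-R^2/2}$. This proves (9).

Combining (8) and (9) gives
$$\mathcal I(X)\le1+C\int_Oe^{-|\operatorname{Re}z|^2/4}\,\mathrm dz.\tag{11}$$

**Step 4: A mean value inequality.** Let $\Phi'=\max(\Phi,|z|^2-1)$, and define the measure $\nu=\mathbf 1_{\{U\ge1\}}(dd^c\Phi')^2$. On $O$ it is a fixed multiple of Lebesgue measure. Near any unit cube, $\Phi'$ differs from an affine function by at most a constant. Hence (F1) and Step 2 give $\nu(\mathbb C^2)\le Cn$.

Next, $(dd^c\Phi)^2=0$ on $\{U>0\}$ away from the nodes. Indeed, each such point has a neighbourhood on which $\sup\Phi<\inf|z|^2$. The modification (F3) of $\Phi$ on a smaller ball is then a competitor, by the maximum principle, and so equals $\Phi$.

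By (F2), the measures $(dd^c\Phi')^2$ and $(dd^c\Phi)^2$ agree on $\{U<1\}$. It follows that $\nu=(dd^c\Phi')^2-(dd^c\Phi)^2$ away from the nodes. Since $\Phi'-\Phi=(U-1)_+$ vanishes off $O$, (F1) yields
$$\int\varphi\,\mathrm d\nu\ge0\tag{12}$$
for every smooth $\varphi$ that has compact support away from the nodes and satisfies $dd^c\varphi\ge0$ on $O$.

**Step 5: Thin cells carry little mass.** Fix a small $\eta>0$ and a scale $r\ge10/\eta$. For $y\in r\mathbb Z^2$ with $|y|\ge6r$, write $B_\rho=B(iy,\rho)$. The nodes are real, so $B_{5r}$ contains none of them. Call $y$ *thin* if at most $\eta^2r^2$ marked cubes meet $B_{5r}\cap\{|\operatorname{Re}z|\ge\eta r\}$, and *thick* otherwise. We claim that
$$\nu(B_{2r})\le C2^{-c/\sqrt\eta}\,\nu(B_{5r})\qquad\text{if }y\text{ is thin.}\tag{13}$$

Project those cubes to the $j$th complex coordinate, for $j=1,2$. Choose a smooth function $0\le\chi_j\le1$ which equals one on the projection and is supported in its unit neighbourhood. The support has area at most $C\eta^2r^2$. Set
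$$v(z)=\sum_{j=1}^2\Big(12\eta r\sqrt{(\operatorname{Re}z_j)^2+\eta^2r^2}+\frac2\pi\int_{\mathbb C}\chi_j(\zeta)\log\frac{|z_j-\zeta|}r\,\mathrm d\zeta\Big),$$
where $\mathrm d\zeta$ is area measure. This function is smooth and psh. By the Cauchy–Schwarz inequality, $|v|\le C\eta r^2$ on $B_{5r}$.

Moreover, $dd^cv\ge dd^c|z|^2$ on $O\cap B_{5r}$. The square roots ensure this where $|\operatorname{Re}z|\le\eta r$, and the potentials ensure it at the other points. An affine normalisation of $v$ thus gives a function $\tilde v$ with
$$0\le\tilde v\le1\ \text{ on }B_{5r},\qquad dd^c\tilde v\ge c(\eta r^2)^{-1}dd^c|z|^2\ \text{ on }O\cap B_{5r}.$$

Let $\Delta=C_1\sqrt\eta\,r$ and $2r\le\rho\le5r-\Delta$. Choose a smooth function $-5\le h\le1$ of $|z-iy|$, with Hessian bounded by $C/\Delta^2$, such that $h=1$ near $\partial B_{\rho+\Delta/2}$ and $h=-5$ both on $B_\rho$ and outside $B_{\rho+3\Delta/4}$. If the constant $C_1$ is large, then $\varphi_0=h+\tilde v$ is psh on $O\cap B_{5r}$.

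Let $\kappa$ be smooth, convex and non-decreasing, with $\kappa(x)=\max(x,0)$ for $|x|\ge1/2$. Define $\varphi$ to be $\varphi_0$ on $B_{\rho+\Delta/2}$, to be $\kappa(\varphi_0)$ on the rest of $B_{\rho+\Delta}$, and to be zero elsewhere. This function is allowed in (12). It is at most $-4$ on $B_\rho$ and at most $2$ everywhere. Hence
$$\nu(B_\rho)\le\tfrac12\nu(B_{\rho+\Delta}).$$
Iterating $\lfloor3r/\Delta\rfloor$ times proves (13).

**Step 6: Choice of scale.** Let $N(r)$ be the number of marked cubes meeting $\{\eta r\le|\operatorname{Re}z|\le5r\}$. There are at most $CN(r)/(\eta r)^2$ thick points $y$.

In (11), the region $|\operatorname{Re}z|>r$ contributes at most $Cne^{-r^2/4}$. Assign every other $z$ to the point $y\in r\mathbb Z^2$ nearest to $\operatorname{Im}z$, so that $z\in B(iy,2r)$. Each $y$ contributes at most $Cr^2$. We use this bound when $y$ is thick or $|y|<6r$. For thin $y$ we use (13) and the bounded overlap of the balls $B(iy,5r)$. The result is
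$$\mathcal I(X)\le C\big(ne^{-r^2/4}+r^2+\eta^{-2}N(r)+n2^{-c/\sqrt\eta}\big).$$

Take $\eta$ to be a small multiple of $(\log\log n)^{-2}$, so that the last term is at most $n/\log n$. Each marked cube is counted in $N(r)$ for at most $C\log(1/\eta)$ dyadic values of $r$ in $[n^{1/8},n^{1/4}]$. One of these values therefore has $N(r)\le Cn\log(1/\eta)/\log n$. For this $r$, we obtain $\mathcal I(X)\le Cn(\log\log n)^5/\log n$. ∎

### Proof of Lemma 3

Choose distinct real numbers $t_1,\dots,t_q\in[0,1/2]$ and distinct real numbers $\zeta_0,\dots,\zeta_{p-1}\in[0,1]$. Take them so close to zero that
$$X=\{\gamma(t_i)+(\zeta_{l_1},\dots,\zeta_{l_d}):1\le i\le q,\ 0\le l_1,\dots,l_d<p\}$$
lies in $\mathcal B$. Let $\gamma$ reach $w$ at the parameter $s$, and let $F$ vanish on $X$ and satisfy (4).

Put $t_*=(1-1/\Lambda)e^{2is}$. In the variable $u\in[0,\pi]$, the Poisson measure $P$ of $t_*$ has density at most $1/(\pi\Lambda\sin^2(u-s))$. Hence
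$$\int|\gamma-iw|^2\,\mathrm dP\le4.\tag{14}$$
In particular, $z_*=\gamma(t_*)$ satisfies $|z_*-iw|\le2$.

Let $R=3\sqrt\ell$. Put $\zeta_l=0$ for $l\ge p$, and $\pi_j(\zeta)=\prod_{l<j}(\zeta-\zeta_l)$. For $|\zeta|\le R$ and $|\zeta'|=5R$, we have Newton's expansion
$$\frac1{\zeta'-\zeta}=\sum_{j\ge0}\frac{\pi_j(\zeta)}{\pi_{j+1}(\zeta')},\qquad|\pi_j(\zeta)|\le(2R)^j,\quad|\pi_j(\zeta')|\ge(4R)^j .$$
Inserting it into Cauchy's formula in each coordinate gives, for $b\in\mathbb C^d$ with $|b|_\infty\le R$,
$$F(z+b)=\sum_\alpha F_\alpha(z)\prod_j\pi_{\alpha_j}(b_j),\qquad|F_\alpha(z)|\le(4R)^{-|\alpha|}e^{C\ell+512|z-iw|^2}.\tag{15}$$

Suppose that all $\alpha_j<p$. By the residue theorem, $F_\alpha(z)$ is a linear combination of the values $F(z+(\zeta_{l_1},\dots,\zeta_{l_d}))$ with all $l_j<p$. Thus $F_\alpha\circ\gamma$ vanishes at $t_1,\dots,t_q$.

The Blaschke factor of each $t_i$ has modulus at most $1-1/(3\Lambda)$ at $t_*$. We divide $F_\alpha\circ\gamma$ by these factors and apply the Poisson inequality to the logarithm of the modulus of the quotient. By (14) and (15),
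$$|F_\alpha(z_*)|\le(4R)^{-|\alpha|}e^{C\ell-q/(3\Lambda)}.$$
For the other $\alpha$ we use (15) directly. Summing over $\alpha$, we find
$$|F(z_*+b)|\le e^{C\ell}\big(e^{-q/(3\Lambda)}+2^{-p}\big),\qquad|b|_\infty\le R .$$
This polydisc contains the one in Lemma 2. The bound is at most $100^{-\ell}$ if $p=\lceil C'\ell\rceil$ and $q=\lceil C'\ell\Lambda\rceil$ with $C'$ large. Finally, $|X|\le qp^d\le C\ell^{d+1}\Lambda$. ∎

### Proof of Lemma 4

**Step 1: A bounded version of the tangent.** Let $0<\delta\le1/8$. For $|t|\le1$, put $v=i(t+1)/(t-1)$, which lies in the closed lower half-plane or is infinite. Let $\zeta$ be the solution of
$$\zeta+\delta^2/\zeta=2v,\qquad|\zeta|\ge\delta,\quad\operatorname{Im}\zeta\le0,$$
and define $\tau_\delta(t)=2/\zeta$. This function is holomorphic in the disc and continuous on its closure. It is purely imaginary and non-zero on $(-1,1)$.

For $t=e^{2ia}$ we have $v=\cot a$. Since $\max(|v|,\delta)\le|\zeta|\le2|v|+\delta$, we always have $|\tau_\delta(e^{2ia})|\le2|\tan a|$.

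Now suppose that $|\cos a|\ge2\delta$. Then $\tau_\delta(e^{2ia})$ is real, with modulus comparable to $|\tan a|$. For any second point, $2(v-v')=(\zeta-\zeta')(1-\delta^2/(\zeta\zeta'))$, and the last factor has modulus in $[1/2,3/2]$. Hence, with absolute constants,
$$|\tau_\delta(e^{2ia})-\tau_\delta(e^{2ia'})|\asymp\frac{|\sin(a-a')|}{|\cos a|\max(|\cos a'|,\delta)}\qquad\text{for all real }a'.\tag{16}$$

Let $I\subset[\pi/4,\pi/3]$ be an interval whose length is a small absolute constant, fixed in Step 5. Put $\psi=\tau_{1/8}^2-\tau_{1/8}(0)^2$. This function is bounded, is real on $(-1,1)$ and vanishes at $0$. For $s\in I$, the value $\psi(e^{2is})$ is real and comparable to one, and $D_s(\psi)\le C$ by (16).

**Step 2: A random disc.** Let $H=1/2$ if $d=2$ and $H=2/5$ if $d\ge3$. Let $J$ be the least integer with $2^{HJ}\ge\Omega$. For $0\le k\le J$, put
$$r_k=2^{H(J-k)},\qquad\delta_k=\begin{cases}c_1/J,&d=2,\\c_1/(J-k+1)^2,&d\ge3,\end{cases}$$
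where $c_1$ is a small constant. Note that $r_0\asymp\Omega$.

Write $T_k(t)=\tau_{\delta_k}(t^{2^k})$. With independent standard Gaussian vectors $A_k\in\mathbb R^d$, set
$$G=\sum_{k=0}^Jr_kA_kT_k,\qquad\gamma=i\psi G.$$
By Step 1, $\gamma$ is admissible. From now on we abbreviate $f(e^{2is})$ to $f(s)$. The cost of $\gamma$ will be governed by
$$\Lambda_0=\sum_k2^kr_k^2\delta_k^{-2}\le\begin{cases}C2^JJ^3,&d=2,\\C2^J,&d\ge3.\end{cases}$$

**Step 3: Good parameters.** Let $x_k(s)=|\cos2^ks|$, and let $E$ be the set of $s\in I$ such that
$$x_k(s)\ge2\delta_k\ \text{ for all }k,\qquad\sum_k\frac{2^kr_k^2}{\delta_kx_k(s)^2}\le C_2\Lambda_0,\qquad\sum_kr_k|T_k(s)|\le C_2\Omega .$$
The first condition removes a set of measure at most $C\sum_k\delta_k\le Cc_1$. For the second, we use $\int_{I\cap\{x_k\ge2\delta_k\}}x_k^{-2}\le C/\delta_k$ and Markov's inequality. For the third, we use
$$\int_I\Big(\sum_kr_k|T_k|\Big)^{1/2}\le C\sum_kr_k^{1/2}\le C\Omega^{1/2}.$$
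Thus $|E|\ge|I|/2$ if $c_1$ is small and $C_2$ is large.

For every integer $m\ge1$, we have $\sum_{j=0}^{m-1}\sin^2(mu)/\sin^2(u+j\pi/m)=m^2$. Together with (16), this gives, for $s\in E$,
$$D_s(T_k)\le\frac{C2^k}{x_k(s)^2}\int_0^\pi\frac{\mathrm da}{\max(|\cos a|,\delta_k)^2}\le\frac{C2^k}{\delta_kx_k(s)^2}.$$
The same bound holds for $D_s(\psi T_k)$, since $D_s(\psi T_k)\le CD_s(T_k)+C|T_k(s)|^2$. Therefore
$$\sum_kr_k^2D_s(\psi T_k)\le C\Lambda_0,\qquad s\in E.\tag{17}$$

**Step 4: The first moment.** Fix $w\in[-2\Omega,2\Omega]^d$, and put $\Lambda=C_3\Lambda_0$ with $C_3$ large. For $s\in E$, consider the event
$$\mathcal A_s=\{|\psi(s)G(s)-w|\le1,\ D_s(\gamma)\le\Lambda\}.$$
If it occurs, then $\gamma$ reaches $w$ at cost $\Lambda$.

Let $G'=G-r_0A_0T_0$. By the definition of $E$, (17) and Markov's inequality, with probability at least $1/2$ we have both $|G'(s)|\le C\Omega$ and $D_s(\psi G')\le C\Lambda_0$. Condition on such a $G'$.

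The numbers $\psi(s)$ and $T_0(s)$ are real with modulus comparable to one, and $G'(s)$ is real. The first requirement of $\mathcal A_s$ therefore says that $A_0$ lies in a ball of radius comparable to $1/\Omega$ whose centre has norm at most $C$. When it does, the second requirement follows from (17). Hence
$$\mathbb P(\mathcal A_s)\ge c\,\Omega^{-d}.\tag{18}$$

**Step 5: The second moment.** Let $s,s'\in E$. On $\mathcal A_s$, the vector $G(s)/T_0(s)=r_0A_0+G'(s)/T_0(s)$ lies in a deterministic ball of radius $C$. The difference
$$G(s)/T_0(s)-G(s')/T_0(s')$$
is an isotropic Gaussian vector which is independent of $A_0$. Let $\Sigma$ be the standard deviation of its coordinates. On $\mathcal A_s\cap\mathcal A_{s'}$ this difference also lies in a deterministic ball of radius $C$, so
$$\mathbb P(\mathcal A_s\cap\mathcal A_{s'})\le C\Omega^{-d}\min(1,\Sigma^{-d}).$$

If $|s-s'|\ge2^{-J}$, choose $1\le k\le J$ with $1\le2^k|s-s'|<2$. By (16), $|T_k(s)-T_k(s')|\ge c/x_k(s)$, and $1/T_0$ is Lipschitz on $I$. Also $|T_k(s)|\le2/x_k(s)$. With absolute constants, it follows that
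$$\Big|\frac{T_k(s)}{T_0(s)}-\frac{T_k(s')}{T_0(s')}\Big|\ge\frac{c-C|s-s'|}{x_k(s)}.$$
We fix $|I|$ so small that the right-hand side is at least $c/2$. Then $\Sigma\ge cr_k\ge c(2^J|s-s'|)^H$, and
$$\int_E\int_E\mathbb P(\mathcal A_s\cap\mathcal A_{s'})\,\mathrm ds\,\mathrm ds'\le C\Omega^{-d}2^{-J}\Gamma,\qquad\Gamma=1+\int_1^{2^J}u^{-Hd}\,\mathrm du.\tag{19}$$
Here $\Gamma\le CJ$ if $d=2$, and $\Gamma\le C$ if $d\ge3$.

**Step 6: Independent copies.** We apply the Cauchy–Schwarz inequality to $\int_E\mathbf 1_{\mathcal A_s}\mathrm ds$. By (18) and (19), the disc $\gamma$ reaches $w$ at cost $\Lambda$ with probability at least $c2^J\Omega^{-d}/\Gamma$.

Take $N=\lceil C_4\Omega^d2^{-J}\Gamma\rceil$ independent copies of $\gamma$. If $C_4$ is large, the expected number of lattice points in $[-2\Omega,2\Omega]^d$ reached by none of them is at most $\Omega^d/4$. Some realisation therefore misses at most this many points. Since $\Omega^d2^{-J}\ge c$, we have $N\Lambda\le C\Omega^d2^{-J}\Gamma\Lambda_0\le C\mathcal N(\Omega)$. ∎
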